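# A Short Proof of a Corrected Dimension Theorem for the Arc-Path Polytope of the Time Dependent Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Sun stated a dimension formula and a facet theorem for the polytope of arc-path alternation sequences. Both statements are false as printed, and this paper gives counterexamples and corrected statements. For a strongly connected network with $n$ vertices, $m$ arcs and $K$ required arcs, the dimension is at most $(K-1)^2+(K+1)(m-n+1)$, with equality exactly when some required arc enters the depot and some required arc leaves it. This value exceeds the published one by $K$. The proof is a single application of the rank–nullity theorem. The proposed cut inequalities need not be valid for the polytope. Under additional degree and connectivity assumptions, such an inequality for an intermediate path defines a facet of the convex hull of the sequences that satisfy it.

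**Keywords:** Rural Postman Problem, Arc-Path Formulation, Dimension, Circulations, Facets.

## 1 Introduction

Let $D(V,A)$ be a strongly connected digraph without loops or parallel arcs, with a depot $v_0$ and a nonempty set $A_R\subseteq A$ of required arcs. Put $n=|V|$, $m=|A|$ and $K=|A_R|$. In the Rural Postman Problem with Time Dependent Travel Times (RPPTDT), the duration of an arc depends on the moment at which it is entered, and one seeks a quickest closed walk from $v_0$ that covers $A_R$.

Tan and Sun [1] encode such a walk as an ordering of $A_R$ together with $K+1$ connecting paths. They call the resulting polytope $P$ the arc-path alternation sequence (APAS) polytope. Their Theorem 1 states that, whenever $m-n\ge1$,

$$\dim P=K^2+(m-n-2)(K+1)+4. \tag{$*$}$$

Their Theorem 2 relies on $(*)$ and states that certain cut inequalities define facets of $P$. Later work includes an analogous polytope for the Chinese postman problem [3], a branch-and-bound algorithm [4], and a polyhedral study of a multi-agent extension [5]. The journal article [2] on the same problem was not available for comparison, so all comments here concern [1].

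Neither theorem can be proved as stated, because both have counterexamples. Our main result replaces $(*)$ by a sharp upper bound and determines exactly when the bound is attained. We also prove a restricted substitute for the facet theorem.

The idea of varying the service order and then adding circuits comes from [1]. The two facts behind it, the dimension of the assignment polytope [6] and the generation of circulations by circuits [7], are classical, and we reprove them in a few lines. The simplification is to project onto the service order and to insert circuits only where a connecting path is empty. This removes the induction, the two matrix reductions and the lists of affinely independent tours used in [1]. The facet proof uses the standard indirect method [8] and Menger's theorem.

Sect. 2 recalls the formulation, Sect. 3 states the results, and Sect. 4 gives the counterexamples. Sect. 5 concludes. The proofs are in Appendices A and B.

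## 2 Problem Formulation

Paths and circuits are directed and simple, and are identified with their incidence vectors. The sets of arcs leaving and entering $S\subseteq V$ are $\delta^+(S)$ and $\delta^-(S)$. We write $y(B)=\sum_{a\in B}y_a$.

*Decision variables*

- $x^k_a$, for $a\in A_R$ and $1\le k\le K$, indicates that $a$ is the $k$th arc serviced.
- $y^k_a$, for $a\in A$ and $1\le k\le K+1$, indicates that $a$ is used in the $k$th connection. We call $y^k$ *layer* $k$.

*Ends of the layers*

- $s^k_v=x^{k-1}(\delta^-(v)\cap A_R)$ for $k\ge2$.
- $t^k_v=x^k(\delta^+(v)\cap A_R)$ for $k\le K$.
- $s^1$ and $t^{K+1}$ are the unit vector of $v_0$.

In this notation, Constraints (2–8) of [1] read, for all $a$, $k$ and $v$,

$$\sum_{k=1}^K x^k_a=1,\qquad \sum_{a\in A_R}x^k_a=1, \tag{1}$$

$$y^k(\delta^+(v))-y^k(\delta^-(v))=s^k_v-t^k_v, \tag{2}$$

$$y^k(\delta^+(v))\le1,\qquad y^k(\delta^-(v))\le1. \tag{3}$$

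Let $\mathscr F$ be the set of nonnegative integer solutions $f=(x,y)$, all of which are binary, and let $P=\operatorname{conv}\mathscr F$. In [1], the out-degree bound for $k=K+1$ appears in the text but not in the displayed constraints. Everything below holds with or without it.

By (1), $x$ is the permutation matrix of an *order* $a_1,\dots,a_K$ of $A_R$. Given the order, $s^k$ and $t^k$ are the unit vectors of two vertices $s$ and $t$, and we say that layer $k$ *runs from $s$ to $t$*. Call a nonnegative integer vector satisfying (2) and (3) with these ends an *$(s,t)$-flow*. Two immediate observations are used throughout.

- Once the order is fixed, the layers can be chosen independently. Any path from $s$ to $t$ is an $(s,t)$-flow, so every order occurs in $\mathscr F$.
- The zero vector and every circuit of $D$ are $(s,s)$-flows. As noted in [1], the constraints allow the circuit to be *isolated*, that is, to miss $s$.

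A vertex is a *junction* if some required arc enters it and some required arc leaves it.

## 3 Results on the APAS Polytope

Put

$$d=(K-1)^2+(K+1)(m-n+1).$$

**Theorem 1.** *We have $\dim P\le d$, with equality if and only if $v_0$ is a junction. The nonnegative integer solutions of (1) and (2) alone have affine dimension $d$, whether or not $v_0$ is a junction.*

The proof is in Appendix A.

The right side of $(*)$ equals $d-K$. Hence $(*)$ fails whenever the depot is a junction, and in particular in every Chinese postman instance ($A_R=A$). The upper bound in [1] goes wrong when it adds the ranks of systems (1) and (2). Their row spaces overlap, since the sum of (2) over all vertices is a consequence of (1).

For the routing problem, the junction condition can always be arranged. Add a new vertex $w$ and two required arcs $(v_0,w)$ and $(w,v_0)$ of travel time zero. This changes the polytope but not the duration of a quickest tour.

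We turn to the cut inequalities. Fix an index $k$ and a partition $V=S\cup U$, with vertices $j\in S$ and $l\in U$. Consider

$$\sigma(f):=y^k(\delta^+(S))-y^k(\delta^+(l))+1-s^k_j\ \ge\ 0. \tag{4}$$

When $\delta^+(S)$ is a minimum $j$–$l$ cut, this is inequality (22) of [1]. Theorem 2 of [1] asserts that it defines a facet of $P$ if every vertex has in- or out-degree above 2 and $l$ has in- or out-degree at most 3.

**Theorem 2.** *Let $2\le k\le K$. If $j$ is a junction and at least two required arcs leave $l$, then (4) does not define a facet of $P$. If, in addition, $l$ lies on a circuit of $D[U]$, then (4) is not valid for $P$.*

The argument in [1] aims to find $\dim P$ affinely independent points of $\mathscr F$ with $\sigma=0$. Such points do exist under different hypotheses.

**Theorem 3.** *Let $2\le k\le K$, and assume the following.*

*(a) The vertices $v_0$, $j$ and $l$ are junctions, at least three required arcs leave $j$, and at least three enter $l$.*

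*(b) The digraphs $D[S]$, $D[U]$ and $D-z$, for every $z\in V$, are strongly connected, and $|U|\ge2$.*

*Then $Q=\operatorname{conv}\{f\in\mathscr F:\sigma(f)\ge0\}$ has dimension $d$, and (4) defines a facet of $Q$.*

The polytope $Q$ depends on the chosen inequality, and its points may still contain other isolated circuits. Theorems 2 and 3 are proved in Appendix B.

## 4 Examples

**Example 1 (the dimension formula).** Take three vertices and the arcs $(v_0,v_1)$, $(v_1,v_0)$, $(v_1,v_2)$, $(v_2,v_0)$, of which the first two are required. Then $K=2$ and $m-n=1$, so $(*)$ gives 5.

If $(v_0,v_1)$ is serviced first, each of the three layers ends where it starts. Each may independently be empty, the circuit of length two, or the circuit of length three. These points span a product of three triangles, of dimension 6. The other order raises the dimension to $7=d$.

Other readings of the definition do not rescue $(*)$. Both circuits contain $v_0$ and $v_1$, so forbidding isolated circuits changes nothing. Forbidding all circuits leaves three points, which span dimension 2.

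If the depot is moved to $v_2$, Theorem 1 gives a dimension below 7. Thus no formula in $K$, $m$ and $n$ alone gives $\dim P$ for all instances.

**Example 2 (the facet theorem).** Take the complete digraph on five vertices, choose distinct vertices $j,l,u$, and delete both arcs between $l$ and $u$. Let all arcs be required. Every in- and out-degree is at least 3, and both degrees of $l$ equal 3, so the hypotheses of [1] hold. The unique minimum $j$–$l$ cut has $U=\{l\}$. By Theorem 2, (4) does not define a facet for any $2\le k\le K$.

Forbidding circuits does not help here either. By (2),

$$\sigma=t^k_l+(1-s^k_j-s^k_l)\ge t^k_l .$$

So $\sigma=0$ forces $x^k_a=0$ for all three arcs $a$ leaving $l$. These are independent conditions on any subset of $\mathscr F$ in which every order occurs.

**Example 3 (the hypotheses of Theorem 3).** Let $D[S]$ and $D[U]$ be complete digraphs on four vertices, joined by two vertex-disjoint pairs of opposite arcs. Let all arcs be required. For any $j\in S$ and $l\in U$, the set $\delta^+(S)$ is the minimum $j$–$l$ cut, and (a) and (b) hold. For $2\le k\le K$, inequality (4) therefore cuts off part of $P$ and defines a facet of $Q$.

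## 5 Conclusions

When the depot is a junction, the service order contributes $(K-1)^2$ dimensions to the APAS polytope, and each layer contributes a full circulation space. For other depots we have proved that the dimension is smaller, but we have not determined its exact value. The facet claim of [1] is false, and Theorem 3 recovers it only for the smaller polytope $Q$, for $2\le k\le K$, and under (a) and (b).

## Appendix A: The Dimension Theorem

### A.1 Two Classical Facts

Let $Z\subseteq\mathbb R^A$ be the space of circulations, that is, the kernel of the incidence matrix of $D$. This matrix has rank $n-1$ because $D$ is connected, so $\dim Z=m-n+1$.

**Lemma 1.** *(i) The differences of $K\times K$ permutation matrices span a space of dimension $(K-1)^2$. (ii) The circuits of a strongly connected digraph span its space of circulations.*

*Proof.* (i) The differences have zero row and column sums. A matrix with this property is determined by its leading $(K-1)\times(K-1)$ block. Hence, with $E_{pq}$ denoting the matrix units, the matrices $E_{pq}+E_{KK}-E_{pK}-E_{Kq}$ for $p,q<K$ form a basis of all such matrices. Each is the difference of two permutation matrices related by a transposition.

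(ii) A nonnegative circulation is a combination of circuits, as one sees by repeatedly subtracting the largest possible multiple of a circuit in its support. The sum of all circuits is positive on every arc, so adding a large multiple of it makes any circulation nonnegative. □

### A.2 Proof of Theorem 1

Let $L$ be the span of the differences of points of $\mathscr F$, and let $N$ be the kernel of the projection $(x,y)\mapsto x$ on $L$. Every order occurs in $\mathscr F$, so Lemma 1(i) and rank–nullity give

$$\dim P=(K-1)^2+\dim N .$$

By (2), every layer of a vector in $N$ is a circulation. Thus $N\subseteq\{0\}\times Z^{K+1}$. It follows that $\dim P\le d$, with equality exactly when $N=\{0\}\times Z^{K+1}$.

Suppose that $v_0$ is a junction, and fix $k$. Choose an order in which $a_{k-1}$ enters $v_0$ (if $k>1$) and $a_k$ leaves $v_0$ (if $k\le K$). Layer $k$ then runs from $v_0$ to $v_0$. With all other variables fixed, it may be zero or any circuit. By Lemma 1(ii), $N$ contains the whole $k$th copy of $Z$. This holds for every $k$, so $\dim P=d$.

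Suppose that $v_0$ is not a junction. If no required arc leaves $v_0$, then (2) and (3) force $y^1(\delta^-(v_0))=0$ on $\mathscr F$. If none enters $v_0$, they force $y^{K+1}(\delta^+(v_0))=0$. In either case, a circuit through $v_0$ placed in that layer does not belong to $N$. Hence $\dim P<d$.

Finally, if (3) is dropped, any circuit can be added to any layer of any solution. The same count then gives $d$ for every depot. □

## Appendix B: The Cut Inequalities

Call a point of $\mathscr F$ *tight* if $\sigma=0$.

### B.1 Proof of Theorem 2

Suppose that $l$ lies on a circuit of $D[U]$. Choose an order in which layer $k$ runs from $j$ to $j$, and let $y^k$ be that circuit. Then $\sigma=-1$, so (4) is not valid.

Suppose that $l$ lies on no such circuit. We claim that layer $k$ of a tight point cannot end at $l$. Assume that it runs from $s$ to $l$.

- If $s\ne l$, then (2) and (3) give $y^k(\delta^+(l))=0$. Tightness forces $s=j$ and $y^k(\delta^+(S))=0$. But a $(j,l)$-flow must cross the cut.
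- If $s=l$, then $y^k$ is a circulation. Tightness forces $y^k(\delta^+(l))=1$ and $y^k(\delta^+(S))=0$. So $y^k$ contains a circuit through $l$ inside $U$, a contradiction.

Let $a$ and $b$ be two required arcs leaving $l$. By the claim, $x^k_a=x^k_b=0$ at every tight point. On $\mathscr F$, the pair $(x^k_a,x^k_b)$ takes the values $(1,0)$, $(0,1)$ and $(0,0)$, the last when $a_k$ leaves $j$. The tight points therefore have affine dimension at most $\dim P-2$. □

### B.2 Proof of Theorem 3

Call an $(s,t)$-flow $y$ *tight* if $y(\delta^+(l))-y(\delta^+(S))$ equals 0 when $s=j$ and equals 1 when $s\ne j$. A point is tight exactly when its $k$th layer is tight.

We use Menger's theorem [7] in the following form. If $X$ and $Y$ are two-element vertex sets of a digraph, and every vertex is avoided by some path from $X$ to $Y$, then there are two vertex-disjoint paths from $X$ to $Y$.

**Lemma 2.** *Assume (b).*

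*(i) For every vertex $v$, there are a tight $(l,v)$-flow and a tight $(v,j)$-flow.*

*(ii) For every $e\in\delta^-(S)$, some tight $(l,j)$-flow uses $e$ and no other arc between $S$ and $U$.*

*(iii) For every $e\in\delta^+(S)$, some tight $(j,j)$-flow uses $e$ and no other arc of $\delta^+(S)$.*

*Proof.* We first show that every $w\in U$ has an *exit*. By this we mean a path from $w$ that meets $S$ exactly in its last vertex, and that either contains $l$ or is accompanied by a vertex-disjoint circuit of $D[U]$ through $l$.

For $w=l$, take a shortest path to $S$. For $w\neq l$, keep only the arcs with tail in $U$, merge $S$ into one vertex $r$, and split $l$ into a source $l'$ and a sink $l''$. A path from $w$ to $l$ in $D[U]$ gives a $w$–$l''$ path avoiding $l'$ and $r$. For each $z\in U\setminus\{l\}$, a shortest path from $l$ to $S$ in $D-z$ gives an $l'$–$r$ path avoiding $z$ and $l''$. So there are two disjoint paths from $\{w,l'\}$ to $\{l'',r\}$. Identifying $l'$ with $l''$ turns them into an exit.

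Now fix a circuit $C$ of $D[U]$ through $l$, which exists because $|U|\ge2$.

For an $(l,v)$-flow, take $C$ if $v=l$, and take a path in $D[U]$ if $v\in U\setminus\{l\}$. If $v\in S$, take a path in $D[U]$ to the tail of any prescribed $e\in\delta^-(S)$, then $e$, then a path in $D[S]$. This also proves (ii).

For a $(v,j)$-flow, take zero if $v=j$. If $v\in S\setminus\{j\}$, take a path in $D[S]$ together with $C$. If $v\in U$, take an exit of $v$ and continue it in $D[S]$ to $j$.

For (iii), write $e=(u,w)$. Continue an exit of $w$ in $D[S]$ to $u$, and close it with $e$. □

*Proof of Theorem 3.* Tight points exist by Lemma 2. There is also a point with $\sigma>0$. To obtain it, take $a_{k-1}=(j,v)$ with $v\ne l$, let $a_k$ be another required arc leaving $j$, and let $y^k$ be a path from $v$ to $j$ in $D-l$.

Since $\dim P=d$ by Theorem 1, it suffices to show that any affine function

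$$\lambda=\gamma+\sum_{h=1}^K\alpha^h\cdot x^h+\sum_{h=1}^{K+1}\beta^h\cdot y^h$$

that vanishes at all tight points agrees on $\mathscr F$ with a multiple of $\sigma$. We may modify $\lambda$ by multiples of $\sigma$ and of the equations (1) and (2). By Lemma 1(ii), arc weights that sum to zero on every circuit of a strongly connected digraph lie in the row space of its incidence matrix. Such weights can therefore be cancelled using (2).

*First, the layers $h\ne k$.* Make layer $h$ run from $v_0$ to $v_0$ by filling at most two positions of the order, as in A.2. If position $k$ is still free, fill it with an unused required arc leaving $j$. Otherwise position $k-1$ is free, and we fill it with an unused required arc entering $l$. These arcs exist by (a). Complete the order arbitrarily.

By Lemma 2(i), this order extends to a tight point. The point stays tight when $y^h$ is replaced by zero or by any circuit. So $\beta^h$ vanishes on all circuits, and we may assume $\beta^h=0$.

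*Second, layer $k$.* By (a), there are orders in which this layer runs from $j$ to $j$, from $l$ to $l$, and from $l$ to $j$. For each of these three pairs of ends, all tight flows have the same $\beta^k$-weight.

Zero is a tight $(j,j)$-flow, and so is every circuit of $D[S]$ or $D[U]-l$. These circuits therefore have weight zero. The circuits of $D[U]$ through $l$ are tight $(l,l)$-flows, so they have a common weight $c$. After adding $c\sigma$ to $\lambda$, all circuits of $D[S]$ and $D[U]$ have weight zero. Using (2), we may assume that $\beta^k$ vanishes on all arcs inside $S$ and inside $U$.

By Lemma 2(ii), $\beta^k$ is now constant on $\delta^-(S)$. Adding a multiple of the sum of (2) over $v\in S$ makes this constant zero. Comparing the flows of Lemma 2(iii) with the zero flow then shows that $\beta^k$ vanishes on $\delta^+(S)$ too.

*Finally, the order.* Now $\lambda$ depends only on $x$. By Lemma 2(i), it vanishes on every order in which $a_k$ leaves $j$ or $a_{k-1}$ enters $l$.

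Take distinct required arcs $a,b$ and distinct positions $h,h'\ne k$. Put $a$ and $b$ in these positions, and put a third required arc, leaving $j$, in position $k$. Exchanging $a$ and $b$ gives

$$\alpha^h_a-\alpha^h_b=\alpha^{h'}_a-\alpha^{h'}_b .$$

Thus $\alpha^h_a$ has the form $p_h+q_a$ for $h\ne k$. Using (1), we may assume $\alpha^h=0$ for all $h\ne k$.

The value of $\lambda$ on an order now depends only on $a_k$. Any required arc can be placed in position $k$ after a different required arc entering $l$, and on such an order $\lambda=0$. Hence $\lambda$ vanishes on all of $\mathscr F$. □
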